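# A Secant Advanced Step Real Time Iteration with Optimal Local Order for a Given Evaluation Budget

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper sharpens the contraction estimate of the Advanced Step Real Time Iteration (AS-RTI) for Nonlinear Model Predictive Control (NMPC). With adjoint-based inner iterations, the known estimates give an error whose order in the state change grows at most linearly with the number of evaluations per sample. We give a stagewise secant variant whose order grows exponentially, at a rate independent of the horizon, and whose estimate has no first-order term in the prediction error. The result is local. It assumes exact arithmetic, Lipschitz second derivatives, linearly independent active constraint gradients and the strong second-order condition, and it allows active set changes. A matching lower bound determines the best order for a given evaluation budget. It holds for all deterministic methods that evaluate only in the preparation phase, in the worst case over problems with a given number of nonlinear variables per stage.**

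## I. Introduction

An NMPC controller has to follow the solution of an Optimal Control Problem (OCP) as its initial state changes. Real-time methods evaluate the model during a *preparation phase*, so that only one Quadratic Program (QP) or linear system remains for the *feedback phase*. Examples are the Real Time Iteration [5], the Multi-Level Iteration (MLI) [1] and the Advanced Step Controller [24].

Nurkanović, Zanelli, Albrecht and Diehl [15] combined these in the AS-RTI, which iterates on the OCP for a prediction $\tilde\xi^k$ of the state $\xi^k$. For a fixed active set and $j$ inner iterations, their Theorem 6 bounds the primal-dual error by

$$\|e^{k}\|\le \alpha^j\big(\beta\|e^{k-1}\|+\gamma\|\tilde\xi^{k}-\xi^{k-1}\|\big)+\delta\|\xi^{k}-\tilde\xi^{k}\|. \tag{1}$$

The scheme analyzed there makes $n=j+2$ evaluations per sample. Its coefficients satisfy $\alpha\ge\kappa$ and $\delta\ge\kappa\sigma$, where $\kappa$ measures the Jacobian error and $\sigma$ is a Lipschitz constant of the solution. The analysis was extended to active set changes in [16]. Frey, Nurkanović and Diehl [8] gave bounds for all MLI levels, which are the closest results to ours. More recent work concerns hybrid systems [14] and Anderson acceleration of linearly convergent Sequential Quadratic Programming (SQP) [7].

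Let $h$ bound the state change per sample and $d$ the prediction error. For fixed $\kappa>0$, the bounds in [8], [15] are of first order in $h$ and $d$. Suppose instead that the last evaluation of each sample includes exact derivative matrices, which the next inner iterations reuse. The bounds then give $O((h^{n}+d)^2)$, or $O((h^{n+1}+d)^2)$ if a predictor QP is solved first. For $d=0$ the resulting order is at most $2n+2$. We determine the best order that the same evaluations permit.

### A. Contributions and Outline

Suppose that at most $m$ variables per stage enter the problem nonlinearly. For a modified preparation phase, regular solutions and small $h$ and $d$, Theorem 4 gives

$$\|e^k\|=O\big((h^{a_n}+d)(h^{a_{\pi(n)}}+d)\big) \tag{2}$$

with explicit integer exponents. Their sum is at least $\tau^{n+1}$, where $\tau>1$ solves $\tau^{m+1}=\tau^m+1$. No $\kappa$ condition is needed, and for $n\ge2$ no derivative matrix has to be evaluated.

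Theorem 7 shows that, for $d\le h$ and any choice of evaluation levels, no deterministic method that evaluates only in the preparation phase improves (2) in the worst case by more than a factor depending on $m$ and $n$. Cost is measured in evaluations. Our method solves one more QP per sample than the scheme behind (1) and can need more factorizations.

Sections II and III set up the problem and the building blocks, and Section IV states the algorithm. The upper and lower bounds are proved in Sections V and VI. Section VII lists the orders for an example.

## II. NMPC and Newton-type Path-Following

Consider the OCP

$$\begin{aligned}\min_{x,u}\quad&\sum_{s=0}^{N-1}L_s(x_s,u_s)+L_N(x_N)\\ \text{s.t.}\quad&x_0=\xi,\qquad b_N(x_N)\ge0,\\ &x_{s+1}=f_s(x_s,u_s),\quad b_s(x_s,u_s)\ge0,\quad 0\le s<N,\end{aligned} \tag{3}$$

with $x_s\in\mathbb R^{n_x}$ and $u_s\in\mathbb R^{n_u}$. With all variables collected in $w$, we write it as

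$$\min_w\ \phi(w)\quad\text{s.t.}\quad g(w)+\Lambda\xi\in\mathcal K:=\{0\}^{n_{\rm eq}}\times\mathbb R_+^{n_{\rm in}}.$$

Throughout, $\|\cdot\|$ is the maximum norm or the induced matrix norm.

### A. Block Structure

The problem has *block size* $m$ if there are disjoint index sets $I_s$, each with at most $m$ elements, and known matrices $A^\circ=A^{\circ\mathrm T}$ and $G^\circ$ such that

$$\phi(w)=\tfrac12w^{\mathrm T}A^\circ w+a^{\circ\mathrm T}w+\sum_s\phi_s(w_{I_s}),\qquad g_l(w)=G_l^\circ w+\hat g_l(w_{I_{s(l)}}). \tag{4}$$

We say that row $l$ is attached to block $I_{s(l)}$, and write $n_b$ for the largest number of rows attached to one block. Every OCP (3) has block size $n_x+n_u$, whatever its horizon.

### B. The QP Subproblem

Let $z=(w,y)$ include the multipliers and put

$$F(z)=\begin{bmatrix}\nabla\phi(w)-\nabla g(w)y\\ g(w)\end{bmatrix},\qquad J=\frac{\partial F}{\partial z},\qquad \hat\Lambda=\begin{bmatrix}0\\ \Lambda\end{bmatrix}.$$

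The Karush-Kuhn-Tucker (KKT) conditions are $0\in F(z)+\hat\Lambda\xi+\mathcal N(z)$, where $\mathcal N$ is the normal cone to the set of $z$ with nonnegative inequality multipliers. For a point $\hat z$, a symmetric $A$ and a matrix $G$, consider

$$0\in F(\hat z)+M(z-\hat z)+\hat\Lambda\xi+\mathcal N(z),\qquad M=\begin{bmatrix}A&-G^{\mathrm T}\\ G&0\end{bmatrix}. \tag{5}$$

This is the KKT system of the adjoint-based QP of [1], with Hessian $A$ and constraint matrix $G$. As usual in local SQP theory, $\mathrm{QP}(\hat z,M,\xi)$ denotes its solution closest to $\hat z$.

## III. Algorithmic Ingredients

### A. Evaluation Levels

Following the MLI terminology [1], a *level C evaluation* returns $F(z)$. It requires the constraint values and one adjoint sweep. A *level D evaluation* returns both $F(z)$ and $J(z)$. The gain in order from reusing a Jacobian is classical, see Shamanskii [20].

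### B. Secant Methods

Wolfe's method [22] for $m$ equations interpolates the last $m+1$ residuals. It has order at least $\tau$ if the steps remain uniformly linearly independent [17, Ch. 11]. This hypothesis can fail, and the safeguarded methods in [9], [18] spend additional evaluations. Treating independent blocks simultaneously goes back to [4] for finite differences and to [2], [10] for quasi-Newton updates. See also [11].

We need independent steps in every stage at once, with no additional evaluation. To obtain them, we displace each evaluation point in a prescribed direction by an amount that dominates its error and has the same order as the bound on that error.

### C. Stagewise Secant Matrices

For $c=1,\dots,m$, let $v^c$ be the primal-dual vector with a one at the $c$-th index of every block that has at least $c$ elements, and zeros elsewhere. The *memory* has $m$ slots. Slot $c$ holds a pair $(\Delta z^c,\Delta F^c)$, where $\Delta z^c=(\Delta w^c,\Delta y^c)$ and $\Delta F^c=(\Delta F_w^c,\Delta F_y^c)$.

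A matrix $M$ of the form (5) is *built from the memory* in three steps.

1. For each row $l$, attached to a block $I$, choose $G_l-G_l^\circ$ supported on $I$ such that $G_l\Delta w^c=(\Delta F^c_y)_l$ for $c\le|I|$.
2. Choose $\tilde A-A^\circ$ supported on the diagonal blocks $I\times I$ such that $(\tilde A\Delta w^c-G^{\mathrm T}\Delta y^c)_I=(\Delta F^c_w)_I$ for each block $I$ and $c\le|I|$.
3. Set $A=(\tilde A+\tilde A^{\mathrm T})/2$.

For block $I$, the first two steps are linear systems with the matrix $S_I=[\Delta w_I^1,\dots,\Delta w_I^{|I|}]$.

## IV. The Secant Advanced Step Real Time Iteration

Fix the number $n\ge1$ of evaluations per sample and the set $D\subseteq\{1,\dots,n\}$ of those at level D. Define

$$\pi(i)=\max\big(\{0,i-m\}\cup\{l\in D:l\le i\}\big),\qquad a_0=1,\quad a_{i+1}=a_i+a_{\pi(i)}. \tag{6}$$

The $i$-th evaluation point will be accurate to order $a_i$, and the matrix used with it to order $a_{\pi(i)}$.

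The algorithm has a gain $K>0$ and a forgetting factor $\lambda\in(0,1]$. In sample $k$, let $c(i)\in\{1,\dots,m\}$ be congruent to $(k-1)(n-1)+i$ modulo $m$.

**Algorithm 1: Single Secant AS-RTI, sample $k\ge1$**

*Input:* the memory, $h_{k-1}$, $\tilde\xi^{k-1}$, and the last point, residual and matrix of the previous sample, renamed $\hat z_0$, $F(\hat z_0)$ and $M_0$.

*Preparation Phase:*

1. Obtain $\tilde\xi^k$. Set $h_k=\max\{\lambda h_{k-1},\|\tilde\xi^k-\tilde\xi^{k-1}\|\}$ and $\delta_i=(Kh_k)^{a_i}/K$.
2. For $i=1,\dots,n$:
   - Compute $z_i=\mathrm{QP}(\hat z_{i-1},M_{i-1},\tilde\xi^k)$, set $\hat z_i=z_i+\delta_iv^{c(i)}$ and evaluate $F(\hat z_i)$.
   - If $i\in D$, write $(v^c,J(\hat z_i)v^c)$ into every slot $c$.
   - If $i\notin D$ and $i\ge2$, write $\big(\hat z_{i-1}-\hat z_i,\ F(\hat z_{i-1})-F(\hat z_i)\big)/\delta_{i-1}$ into slot $c(i-1)$.
   - If $\pi(i)>\pi(i-1)$, or if $i=n$ and $\pi(n)=0$, build $M_i$ from the memory. Otherwise set $M_i=M_{i-1}$.

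*Feedback Phase:*

3. Receive $\xi^k$, compute $z^k=\mathrm{QP}(\hat z_n,M_n,\xi^k)$ and apply its first control.

Let $P_i$ denote the exponents for $D=\emptyset$, so that $P_0=1$ and $P_{i+1}=P_i+P_{\max(i-m,0)}$.

**Lemma 1:** The following statements hold.

1. $P_i=i+1$ for $i\le m+1$, and $\max\{i+1,\tau^i\}\le P_i\le(m+1)\tau^i$ for all $i$.
2. Enlarging $D$ does not decrease any $a_i$. In particular, $a_i\ge P_i$.
3. If $D$ cuts $[0,n+1]$ into intervals of lengths $n_0,\dots,n_{|D|}$, then $a_{n+1}=P_{n_0}\cdots P_{n_{|D|}}$.

*Proof.* The first statement follows by induction from $\tau^{i+1}=\tau^i+\tau^{i-m}$, starting from $i\le m$ for the upper bound. The second follows by induction because $a_i$ increases with $i$ and $\pi(i)$ is monotone in $D$. If $l<l'$ are consecutive elements of $D\cup\{0,n+1\}$, then (6) gives $a_{l+i}=a_lP_i$ for $0\le i\le l'-l$. This proves the third. ■

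## V. Contraction Estimate

We first state the assumptions and two lemmas. All states and predictions lie in a compact set $\Xi$.

**Assumption 1:** (Regularity) There is a branch $\bar z(\xi)$, $\xi\in\Xi$, of KKT points with Lipschitz constant $\sigma>0$. Each of them satisfies the linear independence constraint qualification and the strong second-order sufficient condition.

Strict complementarity is not assumed.

**Assumption 2:** ($\omega$ condition) The problem functions are twice continuously differentiable, and $J$ is Lipschitz with constant $\omega$ on a convex set containing all points within distance one of $\bar z(\Xi)$.

**Assumption 3:** (Initialization) Sample $0$ provides $\tilde\xi^0=\xi^0$, a number $h_0>0$ and a point $\hat z$ with $\|\hat z-\bar z(\xi^0)\|\le h_0$. Slot $c$ holds $v^c$ together with either $J(\hat z)v^c$ or $(F(\hat z+h_0v^c)-F(\hat z))/h_0$. The initial matrix is built from this memory.

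The first lemma is the standard one-step estimate, cf. [21], in the uniform form that we need.

**Lemma 2:** Under Assumptions 1 and 2 there are $r\in(0,1]$ and $\mu>0$ with the following property. If $\xi\in\Xi$, $\bar z=\bar z(\xi)$, $\|\hat z-\bar z\|\le r$ and $\|M-J(\bar z)\|\le r$, then $z^+=\mathrm{QP}(\hat z,M,\xi)$ is well defined and

$$\|z^+-\bar z\|\le\mu\big(\|M-J(\bar z)\|+\|\hat z-\bar z\|\big)\|\hat z-\bar z\|. \tag{7}$$

*Proof.* Put $\bar\zeta=F(\bar z)-J(\bar z)\bar z+\hat\Lambda\xi$. By Robinson [19, Thms. 2.1 and 4.1], Assumption 1 gives open neighborhoods $U$ of $(\bar\zeta,J(\bar z))$ and $V$ of $\bar z$ such that, for $(\zeta,M)\in U$, the inclusion $0\in\zeta+Mz+\mathcal N(z)$ has exactly one solution in $V$, and this solution is Lipschitz in $(\zeta,M)$.

The triples $(\bar\zeta,J(\bar z),\bar z)$ form a compact set, which finitely many products $U\times V$ cover. For some $r_0>0$, the $r_0$-ball around each triple lies in one of these products. Let $L$ be the largest of their Lipschitz constants.

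Problem (5) has $\zeta=F(\hat z)-M\hat z+\hat\Lambda\xi$. The point $\bar z$ solves the inclusion with the same $M$ and with $\zeta'=F(\bar z)-M\bar z+\hat\Lambda\xi$. For small $r$ both data sets lie in the relevant $U$, so (5) has a solution with

$$\|z^+-\bar z\|\le L\|\zeta-\zeta'\|\le L\big(\|M-J(\bar z)\|+\tfrac\omega2\|\hat z-\bar z\|\big)\|\hat z-\bar z\|.$$

Every other solution has distance at least $r_0$ from $\bar z$. Hence $z^+$ is the closest one to $\hat z$ if $r$ is small. ■

Call the pair in slot $c$ *$\varepsilon$-accurate at $\xi$* if

$$\|\Delta z^c-v^c\|\le\frac1{2m},\qquad\|\Delta F^c-J(\bar z(\xi))\Delta z^c\|\le\varepsilon.$$

Since $\|\Delta z^c\|\le2$, such a pair is $(\varepsilon+2\omega\sigma\|\xi'-\xi\|)$-accurate at any $\xi'\in\Xi$.

**Lemma 3:** If all pairs are $\varepsilon$-accurate at $\xi$, the matrix $M$ built from them is well defined and satisfies $\|M-J(\bar z(\xi))\|\le\chi\varepsilon$, where $\chi=2m(1+n_b)(m+n_b)$.

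*Proof.* Each $S_I$ is within $1/2$ of the identity, so $\|S_I^{-1}\|\le2$. Let $\bar H$ and $\bar G$ be the Hessian and the constraint Jacobian in $J(\bar z(\xi))$. By (4), they have the patterns prescribed for $\tilde A$ and $G$.

For a row $l$ attached to $I$, the entries of $(G-\bar G)_{l,I}S_I$ have modulus at most $\varepsilon$. Those of $G-\bar G$ therefore have modulus at most $2m\varepsilon$.

Since $\|\Delta y^c\|\le1/(2m)$, the entries of $(\tilde A-\bar H)_{I,I}S_I$ have modulus at most $(1+n_b)\varepsilon$. Those of $\tilde A-\bar H$ are thus bounded by $2m(1+n_b)\varepsilon$, and so are those of $A-\bar H$, because $\bar H$ is symmetric. Each row of $M-J(\bar z(\xi))$ has at most $m+n_b$ nonzero entries, which gives the claim. ■

Write $e^k=z^k-\bar z(\xi^k)$ and $d_k=\|\xi^k-\tilde\xi^k\|$, and set

$$C_1=\frac2\lambda+\sigma,\qquad C_2=\frac{\chi\omega\,(4+2\sigma(m+1))}{\lambda^{m+1}},\qquad \bar d=\frac{r}{2\sigma(1+\omega)},$$

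$$K_0=(C_1+C_2)\max\{4m\mu C_1,\,1/r\},\qquad\Gamma=\mu(2+\sigma)\big(C_2+2+(1+\omega)\sigma\big).$$

None of these constants depends on $n$, $D$ or $k$.

**Theorem 4:** Let the problem have block size $m$, let Assumptions 1–3 hold, and let $n\ge2$ or $D\ne\emptyset$. Suppose that $K\ge K_0$ and that, for all $k\ge0$,

$$\alpha_k:=Kh_k\le\frac1{8m},\qquad d_k\le\bar d.$$

Then Algorithm 1 is well defined and, for all $k\ge1$,

$$\|e^k\|\le\Gamma\big(\alpha_k^{a_n-1}h_k+d_k\big)\big(\alpha_k^{a_{\pi(n)}-1}h_k+d_k\big). \tag{8}$$

*Proof.* In sample $k$ write $\bar z=\bar z(\tilde\xi^k)$ and $\bar J=J(\bar z)$. The definitions give

$$\delta_0=h_k,\qquad\delta_{i+1}=K\delta_i\delta_{\pi(i)}\le\frac{\delta_i}{8m},\qquad(C_1+C_2)h_k\le\frac r8. \tag{9}$$

We prove three claims by induction over the samples and over the steps within a sample.

- **(a)** $\|\hat z_0-\bar z\|\le C_1\delta_0$. For $i\ge1$, $\|z_i-\bar z\|\le\delta_i/(4m)$, and hence $\|\hat z_i-\bar z\|\le2\delta_i\le C_1\delta_i$.
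- **(b)** A pair written at step $i$ is $4\omega\delta_i$-accurate at $\tilde\xi^k$ if $i\in D$, and $4\omega\delta_{i-1}$-accurate otherwise.
- **(c)** $\|M_i-\bar J\|\le C_2\delta_{\pi(i)}$.

By Assumption 3, the pairs of sample $0$ are $4\omega h_0$-accurate at $\tilde\xi^0$.

*Claim (a).* The point $\hat z_0$ lies within $2h_{k-1}\le2h_k/\lambda$ of $\bar z(\tilde\xi^{k-1})$, which lies within $\sigma h_k$ of $\bar z$. This settles $i=0$. For $i\ge1$, claims (a) and (c) at step $i-1$ and (9) allow us to apply Lemma 2. It yields

$$\|z_i-\bar z\|\le\mu C_1(C_1+C_2)\delta_{\pi(i-1)}\delta_{i-1}=\frac{\mu C_1(C_1+C_2)}K\,\delta_i\le\frac{\delta_i}{4m}.$$

*Claim (b).* For $i\in D$ we have $\|(J(\hat z_i)-\bar J)v^c\|\le2\omega\delta_i$. Otherwise $i\ge2$, and the new pair satisfies

$$\|\Delta z-v^{c(i-1)}\|\le\frac{\|z_{i-1}-\bar z\|+\|\hat z_i-\bar z\|}{\delta_{i-1}}\le\frac1{4m}+\frac2{8m}=\frac1{2m}.$$

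The segment from $\hat z_i$ to $\hat z_{i-1}$ lies within $2\delta_{i-1}$ of $\bar z$. Integrating $J$ along it gives

$$\|\Delta F-\bar J\Delta z\|\le2\omega\delta_{i-1}\|\Delta z\|\le4\omega\delta_{i-1}.$$

*Claim (c) when $\pi(i)=0$.* Every sample builds a matrix, so $M_i$ was built in sample $k-1$ or $k$. Every slot is overwritten during any $m$ consecutive samples. This is immediate if $D\ne\emptyset$, and otherwise each sample writes $n-1\ge1$ slots in cyclic order.

Each pair used for $M_i$ was therefore written in a sample $k'\ge k-m-1$, and it was $4\omega h_{k'}$-accurate at $\tilde\xi^{k'}$. From $h_{l-1}\le h_l/\lambda$ we obtain

$$h_{k'}\le\lambda^{-(m+1)}h_k,\qquad\|\tilde\xi^k-\tilde\xi^{k'}\|\le(m+1)\lambda^{-(m+1)}h_k.$$

All these pairs are thus $(C_2h_k/\chi)$-accurate at $\tilde\xi^k$, and Lemma 3 gives (c).

*Claim (c) when $\pi(i)\ge1$.* If $\pi(i)=\pi(i-1)$, then $M_i=M_{i-1}$ and the claim is inherited. Let $\pi(i)>\pi(i-1)$. If $i\in D$, then $\pi(i)=i$ and all slots have just been written. If $i\notin D$, then $\pi(i)=i-m\ge1$. The steps $i-m+1,\dots,i$ then lie outside $D$ and have written $m$ different slots. In both cases all pairs are $4\omega\delta_{\pi(i)}$-accurate by (b). Lemma 3 and $4\chi\omega\le C_2$ give (c), which completes the induction.

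For the feedback phase, (a) and (c) imply

$$\|\hat z_n-\bar z(\xi^k)\|\le2\delta_n+\sigma d_k,\qquad\|M_n-J(\bar z(\xi^k))\|\le C_2\delta_{\pi(n)}+\omega\sigma d_k.$$

Both bounds are at most $r$, so Lemma 2 gives

$$\|e^k\|\le\mu\big((C_2+2)\delta_{\pi(n)}+(1+\omega)\sigma d_k\big)(2\delta_n+\sigma d_k).$$

Since $\delta_i=\alpha_k^{a_i-1}h_k$, this proves (8). ■

To compare with (1), expand (8) as

$$\|e^k\|\le\Gamma\big(\alpha_k^{a_{n+1}-2}h_k^2+2\alpha_k^{a_{\pi(n)}-1}h_kd_k+d_k^2\big).$$

By Lemma 1, $a_{n+1}\ge\tau^{n+1}$ and $a_{\pi(n)}\ge\tau^{n-m}$. The geometric factor in (1) has become doubly exponential in $n$. The term $\kappa\sigma d_k$, which inner iterations do not reduce in (1), is absent. The initial error and earlier state changes enter only through $h_k$, where they decay at rate $\lambda$.

**Remark 1:** The proof allows $K$ to depend on $k$. When all $h_k$ are small enough, the choice $K=\log(1/h_k)$ needs no problem constants and costs only logarithmic factors.

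**Remark 2:** If $D\ne\emptyset$, one may omit the displacements and the secant pairs and delete $i-m$ from (6). The proof applies without its secant cases, and $P_i$ is replaced by $i+1$. This variant needs no tuning and changes the QP matrices only $|D|$ times per sample. With one level D evaluation in the middle of the preparation phase, its order for $d_k=0$ is already $\lfloor(n+3)^2/4\rfloor$.

## VI. Optimality of the Estimate

A *method* in this section is any deterministic procedure of the following kind. Initially it is told $\bar z(\xi^0)$ and may make $m+1$ level D evaluations. In sample $k$ it receives $\tilde\xi^k$, makes $n$ evaluations, receives $\xi^k$ and returns $z^k$. It chooses points and levels adaptively and has unlimited memory and arithmetic. Evaluations may also return the stage cost values.

We use a resisting oracle [13]. Limits on the order of iterations for a single equation or system were studied through indistinguishable problems in [3], [23], and for multivariate secant methods in [12]. Here the unknown Jacobian is symmetric, which restricts the directions in which a hidden perturbation can move the solution. We overcome this by coupling many stages.

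Let $|\cdot|$ be the Euclidean or operator norm. Take $N=4mn+1$, $n_u=m$ and $n_x=Nm$, and let $E_s$ embed $\mathbb R^m$ as block $s$ of $\mathbb R^{Nm}$. Consider

$$\min\ \tfrac12x_N^{\mathrm T}W^{-1}x_N-\sum_{s=0}^{N-1}\psi_s(u_s)\quad\text{s.t.}\quad x_0=\xi,\quad x_{s+1}=x_s-E_su_s. \tag{10}$$

The matrix $W$, with $m\times m$ blocks $W_{st}$, is fixed by the next lemma.

**Lemma 5:** There are $\eta_W>0$ and a symmetric $W$, within operator norm $1/2$ of the identity and with all blocks invertible, such that

$$\max_{s\in S,\,t\in T}|\nu_s^{\mathrm T}W_{st}\nu_t|\ge\eta_W$$

for all disjoint sets $S,T$ of $2m$ stages each and all unit vectors $\nu_s\in\mathbb R^m$, $s\in S\cup T$.

*Proof.* Fix $S$ and $T$. For given unit vectors, the $4m^2$ equations $\nu_s^{\mathrm T}W_{st}\nu_t=0$ are independent linear conditions on a symmetric $W$. The unit vectors range over a manifold of dimension $4m(m-1)<4m^2$. The pairs $(\nu,W)$ satisfying all equations therefore form a manifold of lower dimension than the space of symmetric matrices, and its projection onto that space is a null set.

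Choose $W$ near the identity, outside these finitely many null sets and outside the null set where some block is singular. Compactness of the spheres gives $\eta_W$. ■

Let $\mathcal F$ be the family of problems (10) with smooth $\psi_s$ satisfying $|\nabla^2\psi_s|\le1/8$ and $|\nabla^3\psi_s|\le1$, and let $\Xi=[-2,2]^{n_x}$. These problems have block size $m$, a fixed constraint Jacobian of full row rank, bounded Hessians and uniformly positive definite reduced Hessians. Hence $J^{-1}$ is uniformly bounded, and the constants of Section V can be chosen uniformly on $\mathcal F$.

With $\Psi(u)=\sum_s\psi_s(u_s)$, the optimal controls solve

$$\bar u=\xi+W\nabla\Psi(\bar u). \tag{11}$$

Suppose that $\Psi$ and $\Psi+\psi$ both have Hessians bounded by $h\le1/8$. Subtracting their equations (11) for the same $\xi$ shows that the solutions satisfy

$$\bar u'-\bar u=W\nabla\psi(\bar u)+O\big(h|\nabla\psi(\bar u)|\big). \tag{12}$$

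**Lemma 6:** There is $\beta_m>0$ with the following property. Let $0<\varrho\le R$, and let $\mathcal H\subset\mathbb R^m$ be an affine hyperplane with unit normal $\nu$, at distance at least $\varrho$ from a point $p$. Then some smooth $\psi$, compactly supported in the open ball $B(p,R)$, vanishes on $\mathcal H$ together with its gradient and satisfies

$$\nabla\psi(p)=\beta_m\varrho R\,\nu,\qquad|\nabla^2\psi|\le R,\qquad|\nabla^3\psi|\le1.$$

*Proof.* If $\mathcal H$ misses the ball, replace it by a parallel hyperplane at distance $R$. Let $\ell$ be the signed distance to the hyperplane with $\nabla\ell=\nu$, so that $\varrho\le|\ell(p)|\le R$. Fix a smooth cutoff $\varphi$, compactly supported in the open unit ball and equal to one near zero, and set

$$\psi(u)=\frac{\beta_m\varrho R}{2\ell(p)}\,\ell(u)^2\,\varphi\Big(\frac{u-p}R\Big).$$

On the ball, $|\ell|\le2R$. The second and third derivatives are therefore $O(\beta_mR)$ and $O(\beta_m)$, with constants depending only on $m$. Choose $\beta_m$ small enough. The remaining properties are immediate. ■

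**Theorem 7:** For all $m,n\ge1$ there are $\eta,\bar h>0$ with the following property. Take any method, $0<h\le\bar h$, $0\le d\le h$ and an integer $1\le k_0\le1/h$. Then there are a problem in $\mathcal F$, a sample $k\in(k_0,2k_0]$, and states and predictions with $\|\tilde\xi^l-\tilde\xi^{l-1}\|\le h$ and $d_l\le d$ for $l\le k$, such that

$$\|e^k\|\ge\eta\,(h^{a_n}+d)(h^{a_{\pi(n)}}+d). \tag{13}$$

The exponents are those of the set $D$ that the method uses in sample $k$. The bound already holds for the error in the applied control $u_0$.

*Proof.* All constants depend only on $m$ and $n$, and $h$ is taken small relative to them. A *query* $q$ is the control part of an evaluation point. Its answer depends on $\Psi$ only through the values and gradients of the $\psi_s$ at $q_s$, and through their Hessians at level D.

*Step 1: Choice of the sample.* Run the method for $2k_0$ samples with $\Psi=0$ and $\tilde\xi^l=\xi^l=(lh/2)\mathbf 1$. Count the origin as one more query, which accounts for the known initial solution. The first coordinates of all blocks of all queries form a list of at most $Qk_0$ numbers, where $Q=N(2n+m+2)$.

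One of the disjoint intervals $((k-1)h/2,\,kh/2)$, $k_0<k\le2k_0$, contains at most $Q$ of these numbers. It thus contains a point $\xi_*$ at distance at least $\eta_0h$ from the whole list, where $\eta_0=1/(4Q+4)$. Keep the run up to sample $k-1$ and announce $\tilde\xi^k=\xi_*\mathbf 1$.

Give all earlier queries, including the origin, the index $0$. The queries $q^1,\dots,q^n$ of sample $k$ have indices $1,\dots,n$. Put $\varepsilon_i=h^{a_i}$. The number $\varepsilon_{i+1}=\varepsilon_i\varepsilon_{\pi(i)}\le h\varepsilon_i$ depends only on the levels of the first $i$ evaluations.

For $i\ge1$, let $\mathcal H_{i,s}\subset\mathbb R^m$ be an affine hyperplane through the at most $m$ points $q_s^l$ with $\max(i-m,0)<l\le i$. Let $\mathcal H_{0,s}$ be any hyperplane at distance $\eta_0h$ from $\xi_*\mathbf 1\in\mathbb R^m$. Denote the unit normals by $\nu_{i,s}$.

*Step 2: Answering the evaluations.* For $i=0,\dots,n$ we construct a constant $\eta_i\in(0,1]$, a set $Z_i$ of at least $N-4mi$ stages, and a function $\Psi_i$. This function defines a problem in $\mathcal F$, agrees with all answers up to index $i$, and satisfies $|\nabla^2\Psi_i|\le h$. If $\bar u^i$ is its solution for $\tilde\xi^k$, then every $s\in Z_i$ has $\psi_s=0$ and

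$$\operatorname{dist}(\bar u_s^i,\mathcal H_{i,s})\ge\eta_i\varepsilon_i,\qquad|\bar u^i_s-q_s|\ge\eta_i\varepsilon_l\quad\text{for all queries $q$ of index }l\le i. \tag{14}$$

For $i=0$, take $\Psi_0=0$ and all stages.

Suppose that the construction has reached $i<n$. The answers so far determine $q^{i+1}$, so we can fix the hyperplanes $\mathcal H_{i+1,s}$. Choose $T\subset Z_i$ with $2m$ elements. For $t\in T$, let $\hat\psi_t$ be given by Lemma 6 with

$$p=\bar u^i_t,\qquad\mathcal H=\mathcal H_{i,t},\qquad\varrho=\eta_i\varepsilon_i,\qquad R=\eta_i\varepsilon_{\pi(i)}.$$

Queries of index at most $\pi(i)$ lie outside its support by (14), and they include all level D queries so far. The remaining queries lie on $\mathcal H_{i,t}$. Hence, for every $\theta\in[-1,1]^T$, the function

$$\Psi^\theta(u)=\Psi_i(u)+\sum_{t\in T}\theta_t\hat\psi_t(u_t)$$

agrees with all answers so far. It also satisfies the derivative bounds, because these stages had $\psi_t=0$. By (12), its solution obeys

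$$\bar u_s^\theta-\bar u^i_s=\beta_m\eta_i^2\varepsilon_{i+1}\Big(\sum_{t\in T}\theta_tW_{st}\nu_{i,t}+O(h)\Big). \tag{15}$$

Let $Z_{i+1}$ consist of those $s\in Z_i\setminus T$ for which $|\nu_{i+1,s}^{\mathrm T}W_{st}\nu_{i,t}|\ge\eta_W$ for some $t\in T$. By Lemma 5, fewer than $2m$ stages of $Z_i\setminus T$ fail this test. Thus $|Z_{i+1}|\ge|Z_i|-4m$.

For $s\in Z_{i+1}$, divide the signed distance from $\bar u_s^\theta$ to $\mathcal H_{i+1,s}$ by $\beta_m\eta_i^2\varepsilon_{i+1}$. Up to $O(h)$, the result is an affine function of $\theta$ with a partial derivative of modulus at least $\eta_W$. This affine function has modulus below $\eta_W/(2N)$ on at most a fraction $1/(2N)$ of the cube. Some $\theta$ avoids all these sets, since there are at most $N$ of them. Put $\Psi_{i+1}=\Psi^\theta$ for this $\theta$, use it to answer evaluation $i+1$, and set

$$\eta_{i+1}=\min\{\eta_i/2,\ \beta_m\eta_i^2\eta_W/(4N)\}.$$

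For small $h$, the first part of (14) now holds at $i+1$. It implies the second part for $l=i+1$, because $q_s^{i+1}\in\mathcal H_{i+1,s}$. For $l\le i$, the second part persists because the displacement (15) is $O(h\varepsilon_l)$.

*Step 3: Choice of the true state.* The set $Z_n$ is not empty. Fix $s\in Z_n$, write $\nu=\nu_{n,s}$, and consider $\xi=\tilde\xi^k+\vartheta E_s\nu$ for $0\le\vartheta\le\eta_nd/4$. By (11), the solution for $\Psi_n$ has derivative

$$\frac{\mathrm d\bar u}{\mathrm d\vartheta}=\big(\mathbb I-W\nabla^2\Psi_n(\bar u)\big)^{-1}E_s\nu,$$

which is within $1/2$ of $E_s\nu$. So $\bar u_s$ moves by at most $\eta_nd/2$, while $\nu^{\mathrm T}\bar u_s$ sweeps an interval of length at least $\eta_nd/8$. Choose $\vartheta$ such that $\nu^{\mathrm T}\bar u_s$ has distance at least $\eta_nd/(16(n+1))$ from each of $\nu^{\mathrm T}q_s^1,\dots,\nu^{\mathrm T}q_s^n$. Let $\xi^k$ be the corresponding state.

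With $\eta'=\eta_n/(32(n+1))$ we obtain

$$\operatorname{dist}(\bar u_s,\mathcal H_{n,s})\ge\eta'(\varepsilon_n+d),\qquad|\bar u_s-q_s|\ge\eta'(\varepsilon_l+d)$$

for all queries $q$ of index $l\le n$. When $\varepsilon_l\ge d$, which includes $l=0$, this follows from (14) and the bound on the movement. When $\varepsilon_l<d$, it follows from the choice of $\vartheta$. The same two cases, with $l=n$, cover the hyperplane.

*Step 4: Two indistinguishable problems.* Apply Lemma 6 in stage $s$ with $p=\bar u_s$, $\mathcal H=\mathcal H_{n,s}$, $\varrho=\eta'(\varepsilon_n+d)$ and $R=\eta'(\varepsilon_{\pi(n)}+d)\le h$. As in Step 2, adding this function to $\Psi_n$ gives a second problem in $\mathcal F$ with the same answers. The method returns the same $z^k$ for both.

By (12), their optimal first controls differ by $\beta_m\varrho R\,(W_{0s}\nu+O(h))$. Since $W_{0s}$ is invertible, this difference has norm at least a constant multiple of $\varrho R$. The returned control is wrong by at least half of it for one of the two problems, which proves (13). ■

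Say that a method has *order $p$* if, with exact predictions, $\sup_k\|e^k\|=O(h^p)$ whenever the initial error and the state changes are at most $h$. The bound must be uniform over problems of block size $m$ with common dimensions and common constants $\omega,\sigma,\mu,r$.

**Corollary 8:** Let $0\le n_D\le n$ and $(n,n_D)\ne(1,0)$. The largest order of a method with $n$ evaluations per sample, at most $n_D$ of them at level D, is

$$p^*(n,n_D)=\max\{P_{n_0}\cdots P_{n_{n_D}}:\ n_l\ge1,\ n_0+\dots+n_{n_D}=n+1\}.$$

Algorithm 1 attains it, and $\tau^{n+1}\le p^*(n,n_D)\le(m+1)^{n_D+1}\tau^{n+1}$.

*Proof.* Take $h_0=h$, so that $h_k\le h$ for all $k$. For $d=0$, both (8) and (13) have the exponent $a_n+a_{\pi(n)}=a_{n+1}$. Maximizing over $D$ with Lemma 1 gives the formula and the bounds. ■

In particular, $p^*(1,1)=4$. The fourth-order accuracy known from Euler-Newton continuation [6] therefore cannot be exceeded with one evaluation per sample. Likewise, $p^*(n,n)=2^{n+1}$ shows that a predictor followed by exact SQP steps is optimal when every evaluation is at level D. For $n_D=1$, the optimal order exceeds $2n+2$ for every $n\ge3$ and every $m$.

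## VII. Example

In the pendulum benchmark of [15], the cost is quadratic and the bounds are affine. The cart position and velocity enter the dynamics linearly, also after Runge-Kutta discretization. Only the angle, the angular velocity and the force are nonlinear variables, so $m=3$ for every horizon.

The table lists the orders guaranteed along a regular solution branch with exact predictions. They are computed from the formulas, and no simulation is reported.

| Evaluations per sample $n$ | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|
| Bounds of [8], [15], fixed $\kappa>0$ | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| Theorem 4, no level D evaluation | 4 | 5 | 7 | 10 | 14 | 26 | 50 |
| Bounds of [8], [15], predictor QP and one level D evaluation | 6 | 8 | 10 | 12 | 14 | 18 | 22 |
| Theorem 4, one optimally placed level D evaluation | 6 | 9 | 12 | 16 | 21 | 42 | 78 |

With a prediction error $d=h^b$, $b\ge1$, the exponent in both theorems is $\min(a_n,b)+\min(a_{\pi(n)},b)$. The best placement of the level D evaluations therefore depends on the quality of the prediction.

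## VIII. Conclusions and Outlook

Displaced evaluation points and stagewise secant matrices turn the geometric factor of the AS-RTI estimate into a doubly exponential one and remove its first-order prediction term, also across active set changes. For a given evaluation budget and block size, the resulting order is the best possible among deterministic methods.

The result is local, and we do not claim a larger convergence region than in [15]. It assumes exact arithmetic, so an implementation would have to stop the secant updates before the displacements reach rounding level. The lower bound uses a horizon and a state dimension that grow with $m$ and $n$. It leaves open whether randomization, a small state dimension or bounds on higher derivatives allow more.
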